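# On the Parameter Ratio of a Differentiable Exact Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalty function $V(x,\lambda,\epsilon,\alpha)$ of Vinante and Pintos for inequality constrained problems, without any constraint qualification. For real analytic data and a compact set of pairs $(x,\lambda)$, we show that, for all but finitely many ratios $\epsilon/\alpha$, the stationary points of $V$ in that set are exactly the Kuhn–Tucker points once $\alpha$ is small enough. The result is false for $C^\infty$ data. A rule $\epsilon(\alpha)$ with $\epsilon/\alpha\to0$ gives the same conclusion for every analytic problem if and only if $\log\epsilon/\log\alpha\to1$. It does so for every quadratic program if and only if $\epsilon/\alpha^2\to\infty$. Local optimality results are also obtained without regularity or strict complementarity.

**Key Words.** Nonlinear programming, differentiable exact penalty functions, augmented Lagrangian functions, degenerate constraints, choice of parameters.

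## 1. Introduction

An exact augmented Lagrangian replaces a constrained problem by one smooth unconstrained problem in the variables and the multipliers. For the equality constraints $h(x)=0$, Di Pillo and Grippo (Ref. 1) introduced a class of such functions containing

$$L(x,\lambda)+(1/\epsilon)\|h(x)\|^2+\alpha\|\nabla_xL(x,\lambda)\|^2,$$

where $L$ is the Lagrangian; see also Refs. 2 and 3. Vinante and Pintos (Ref. 4) extended this function to inequalities by means of squared slack variables. They showed that the stationary points of the resulting function $V$ in a compact set are Kuhn–Tucker (K–T) points, provided that $\alpha$ and $\epsilon/\alpha$ are small and the feasible points are regular, that is, the active gradients are linearly independent. Their theory lets $\epsilon/\alpha$ tend to zero, whereas their experiments favor a fixed ratio between $0.01$ and $1$.

Later constructions (Refs. 5–8) have stronger global properties, but they retain regularity or its analog for conic and infinite-dimensional constraints. Izmailov, Solodov, and Uskov (Ref. 9) used the function above as a line search function for degenerate equality constrained problems, with a local analysis near a noncritical multiplier. We know of no earlier theorem that excludes all the false stationary points of $V$ from an arbitrary compact set without a nondegeneracy assumption.

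In this work, we ask which relations between $\epsilon$ and $\alpha$ exclude these points when no constraint qualification is available. For analytic data, on a given compact set and for small $\alpha$, the answer is as follows.

(i) Every fixed ratio $\epsilon/\alpha$ works, with finitely many exceptions that depend on the problem (Theorem 3.1 and Corollary 3.1).

(ii) If the ratio tends to zero, it must do so slowly. The rule $\epsilon=\alpha/\log(1/\alpha)$ works for every problem, and no rule $\epsilon=\alpha^{1+\delta}$, $\delta>0$, does (Theorem 5.1).

(iii) For quadratic programs, convex or not, the range $\alpha^2\ll\epsilon\ll\alpha$ works, and its lower end is sharp (Theorems 3.2 and 5.1).

Thus, for a nonregular problem, reducing $\epsilon$ can create false stationary points, even in exact arithmetic. These results concern stationary points. Local minima are treated in Section 4, and no claim is made about global minima.

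Statement (i) resembles the theorem of Bolte, Hochart, and Pauwels (Ref. 10) that all but finitely many diagonal perturbations of definable constraints satisfy the Mangasarian–Fromovitz condition. Like them, we differentiate along a definable selection of bad points. Here, however, the problem is not perturbed, and it remains degenerate. The new ingredient is a differential inequality satisfied by the stationary values of $V$ as functions of the two parameters.

## 2. Penalty Function and Its Derivatives

We consider the problem

$$\text{(P)}\qquad \min f(x),\qquad\text{subject to } g(x)\le0,$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are at least twice continuously differentiable. The columns of $\nabla g$ are the gradients $\nabla g_j$. We write

$$L=f+\lambda^Tg,\qquad w=\nabla_xL,\qquad H=\nabla^2_{xx}L,\qquad \Lambda=\operatorname{diag}[\lambda_1,\dots,\lambda_m].$$

A K–T point is a pair $(x,\lambda)$ with $w=0$, $g\le0$, $\lambda\ge0$, and $\Lambda g=0$.

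Let $z=(x,y)$, $h_j(z)=g_j(x)+y_j^2$, and $\mathcal L(z,\lambda)=f(x)+\lambda^Th(z)$. For $\epsilon,\alpha>0$, put

$$S(z,\lambda)=\mathcal L+(1/\epsilon)\|h\|^2+\alpha\|\nabla_z\mathcal L\|^2. \tag{1}$$

The minimum of $S$ over $y$ is attained at $y_j^2=d_j$, where

$$d_j=\max[0,\,-g_j-\epsilon\phi_j/2],\qquad \phi_j=\lambda_j(1+4\alpha\lambda_j).$$

Its value is the function studied in Ref. 4,

$$V(x,\lambda,\epsilon,\alpha)=L+\alpha\|w\|^2+(1/\epsilon)\big(\|g\|^2-\|d\|^2\big). \tag{2}$$

We will use throughout the quantities

$$\tau=\epsilon/\alpha,\qquad \beta=\alpha(1+\|\lambda\|)^2,\qquad \mu=-(2/\epsilon)(g+d),\qquad Q=\|w\|^2+4\sum_j\lambda_j^2d_j .$$

By the definition of $d$,

$$\mu_j\le\phi_j,\qquad\text{with equality if } d_j>0. \tag{3}$$

The function $V$ is continuously differentiable in all four arguments. Differentiating (2) and using (3), we obtain

$$\partial V/\partial\epsilon=-\|\mu\|^2/4,\qquad \partial V/\partial\alpha=Q. \tag{4}$$

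The equations $\nabla_xV=0$ and $\nabla_\lambda V=0$ are, respectively,

$$(I+2\alpha H)w=\nabla g\,\mu, \tag{5}$$

$$(\tau/4)\mu=\nabla g^Tw+4\Lambda d. \tag{6}$$

At a K–T point, $w$, $\mu$, and $\Lambda d$ vanish. Hence, the point is stationary for $V$, and $V=f$ there.

A stationary point of $V$ that is not a K–T point will be called *spurious*. We say that $V$ is *exact on* $X\times T$ if this set contains no spurious point. The sets $X\subset R^n$ and $T\subset R^m$ are always compact.

## 3. Relation between K–T Points and Stationary Points without Regularity

It is convenient to take $\tau$ and $\alpha$ as the parameters and to define

$$U(x,\lambda,\tau,\alpha)=V(x,\lambda,\tau\alpha,\alpha).$$

Subscripts $\tau$ and $\alpha$ denote partial derivatives. The main theorem rests on two lemmas.

**Lemma 3.1.** There is $K\ge1$, depending only on $f$, $g$, and $X$, such that every spurious point with $x\in X$ and $\beta\le1/K$ satisfies $\mu\neq0$, $\tau\le K$, $\|d\|\le K$, $4\alpha|\lambda_j|\le1/2$, and

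$$2Q\le\tau\|\mu\|^2\le6Q, \tag{7}$$

$$0<-U_\tau=\alpha\|\mu\|^2/4\le K\beta/\tau, \tag{8}$$

$$|U_\alpha|\le K(1+\|\lambda\|)\,|U_\tau|. \tag{9}$$

**Proof.** Let $\ell=1+\|\lambda\|$. Choose $M\ge24$ such that $\|\nabla f\|,\|g\|,\|\nabla g\|\le M$ and $\|H\|\le M\ell$ for $x\in X$. If $K\ge4M$, then $\alpha\ell\le\beta\le1/(4M)$. Hence, $\|2\alpha H\|\le1/2$ and $4\alpha|\lambda_j|\le1/2$.

Multiplying (6) by $\mu^T$ and using (5) and (3) yields

$$\tau\|\mu\|^2/4=Q+\alpha\Theta,\qquad \Theta=2w^THw+16\sum_j\lambda_j^3d_j. \tag{10}$$

Since $|\Theta|\le2M\ell Q$, we have $\alpha|\Theta|\le Q/2$, and (7) follows.

Suppose that $\mu=0$. Then $g=-d\le0$ and $Q=0$, so $w=0$ and $\Lambda g=0$. By (3), $\phi_j\ge0$, and therefore $\lambda_j\ge0$. The point would be a K–T point. Thus, $\mu\ne0$.

By (5), $\|w\|\le2M\|\mu\|$. If $d_j>0$, then $|\lambda_j|\le2|\mu_j|$ and $d_j\le M+\epsilon|\lambda_j|\le M+\tau/96$. Taking norms in (6) and dividing by $\|\mu\|$, we get

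$$\tau/4\le2M^2+8(M+\tau/96).$$

This bounds $\tau$, and hence $d$, by constants depending only on $M$ and $m$. Since $\|w\|\le M\ell$, the quotient $Q/\ell^2$ is bounded in the same way.

Finally, (4) and (10) give

$$U_\tau=-\alpha\|\mu\|^2/4,\qquad U_\alpha=Q-\tau\|\mu\|^2/4=-\alpha\Theta .$$

By (7), $|U_\tau|\le3\alpha Q/(2\tau)$ and $|U_\alpha|\le2M\ell\alpha Q\le4M\ell\tau|U_\tau|$. Enlarging $K$, we obtain (8) and (9). □

Inequality (9) expresses a cancellation. The two terms of $U_\alpha$ are each comparable to $Q$, but their difference is smaller by a factor of order $\alpha(1+\|\lambda\|)$. We exploit this by the domain-of-dependence argument familiar from first-order partial differential equations.

**Lemma 3.2.** Let $\tau_1<\tau_2$, and let $v(\tau,\alpha)$ be continuously differentiable on $[\tau_1,\tau_2]\times(0,\alpha_1]$, with

$$v_\tau<0,\qquad |v_\alpha|\le K\alpha^{-1/2}|v_\tau| .$$

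Then,

$$\liminf_{\alpha\to0}\,[v(\tau_1,\alpha)-v(\tau_2,\alpha)]>0 .$$

**Proof.** Put $\sigma(\alpha)=2K\sqrt\alpha$, and reduce $\alpha_1$ so that $2\sigma(\alpha_1)<\tau_2-\tau_1$. The function

$$\Delta(\alpha)=v(\tau_1+\sigma(\alpha),\alpha)-v(\tau_2-\sigma(\alpha),\alpha)$$

is positive. Its first term has derivative $v_\alpha-\sigma'|v_\tau|\le0$, and the term subtracted has derivative $v_\alpha+\sigma'|v_\tau|\ge0$. Thus, $\Delta$ is nonincreasing. For $\alpha\le\alpha_1$,

$$v(\tau_1,\alpha)-v(\tau_2,\alpha)\ge\Delta(\alpha)\ge\Delta(\alpha_1)>0. \qquad\square$$

We also need standard facts on globally subanalytic sets and functions, which we call *definable* (see Ref. 11).

(F1) Semialgebraic sets are definable, and so are the restrictions to a compact cube of functions analytic on $R^n$. Definability is preserved by finite unions, complements, products, and projections, and therefore by taking infima. A definable subset of $R$ is a finite union of points and intervals.

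(F2) A definable function of one variable is continuous outside a finite set and has one-sided limits, possibly infinite. If it is positive on $(0,\delta)$, then it exceeds $t^N$ for some integer $N$ and all small $t>0$.

(F3) A definable family of nonempty sets has a definable selection.

(F4) Let $s$ be a definable map on a definable set $\Omega\subset R^2$. Suppose that, for each $\tau$ in an open interval, $\Omega$ contains points $(\tau,\alpha)$ with $\alpha>0$ arbitrarily small. Then, for some $\tau_1<\tau_2$ in that interval and some $\alpha_1>0$, the rectangle $[\tau_1,\tau_2]\times(0,\alpha_1]$ lies in $\Omega$ and $s$ is $C^1$ on it.

Fact (F4) follows from the $C^1$ cell decomposition theorem: over a subinterval, the open cell lying immediately above the axis $\alpha=0$ meets $\Omega$, and hence is contained in it.

**Theorem 3.1.** Let $f$ and $g$ be real analytic on $R^n$. There exist a finite set $E\subset[0,\infty)$ containing $0$, a number $c>0$, and an integer $N\ge1$, depending only on $f$, $g$, and $X$, with the following property. For all $\epsilon,\alpha>0$, every spurious point with $x\in X$ satisfies

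$$\alpha(1+\|\lambda\|)^2\ \ge\ c\,\min\{1,\operatorname{dist}(\epsilon/\alpha,E)\}^N. \tag{11}$$

**Proof.** We may assume that $X$ is a cube. Let $Z$ be the set of $(x,\lambda,\tau,\alpha)$ such that $x\in X$, $\beta\le1/K$, and $(x,\lambda)$ is spurious for the parameters $(\tau\alpha,\alpha)$. By (5), (6), and (F1), $Z$ is definable.

For $\tau>0$, let $b(\tau)$ be the infimum of $\beta$ over the points of $Z$ with ratio $\tau$, and put $b(\tau)=1/K$ if there are none. The function $b$ is definable, and every spurious point with $x\in X$ satisfies $\beta\ge b(\tau)$.

We claim that $b$ has finitely many zeros. Otherwise, it vanishes on an open interval. Let $\Omega$ be the projection of $Z$ on the $(\tau,\alpha)$-plane. Let $\gamma(\tau,\alpha)$ be the infimum of $\beta$ over the points of $Z$ lying above $(\tau,\alpha)\in\Omega$. Since $\gamma\ge\alpha>0$, (F3) gives a definable map $s(\tau,\alpha)=(x,\lambda)$ with

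$$(s(\tau,\alpha),\tau,\alpha)\in Z,\qquad \beta\le2\gamma(\tau,\alpha).$$

For each $\tau$ in the interval, $Z$ contains a sequence with this ratio and with $\beta\to0$. Along it, $\alpha\to0$ and $\gamma\to0$. By (F4), $s$ is $C^1$ on a rectangle $[\tau_1,\tau_2]\times(0,\alpha_1]$. By (F2), $\gamma(\tau,\alpha)\to0$ as $\alpha\to0$, for each $\tau\in[\tau_1,\tau_2]$.

On the rectangle, define

$$v(\tau,\alpha)=U(s(\tau,\alpha),\tau,\alpha).$$

Since $s(\tau,\alpha)$ is a stationary point, the chain rule gives $v_\tau=U_\tau$ and $v_\alpha=U_\alpha$. Moreover, $\beta\le1$ implies that $1+\|\lambda\|\le\alpha^{-1/2}$. By (8) and (9), $v$ satisfies the assumptions of Lemma 3.2.

On the other hand, (8) shows that $|v_\tau|\le1/\tau_1$ and that $v_\tau(\tau,\alpha)\to0$ as $\alpha\to0$, for each $\tau$. By dominated convergence,

$$v(\tau_1,\alpha)-v(\tau_2,\alpha)=\int_{\tau_1}^{\tau_2}|v_\tau|\,d\tau\to0 .$$

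This contradicts Lemma 3.2 and proves the claim.

Let $E$ consist of $0$ and of the zeros and discontinuities of $b$. This set is finite. By (F2), there is $N$ such that $b(\tau)\ge|\tau-e|^N$ near each $e\in E$. Outside $E$, the function $b$ is positive and continuous, and $b=1/K$ for $\tau>K$ by Lemma 3.1. Hence, (11) holds for a suitable $c$. □

**Corollary 3.1.** Let $f$ and $g$ be real analytic on $R^n$.

(a) For every $\tau>0$ outside $E$, there is $\bar\alpha>0$ such that $V$ is exact on $X\times T$ whenever $\alpha\le\bar\alpha$ and $\epsilon=\tau\alpha$.

(b) There are $C,\tau_0>0$ such that $V$ is exact on $X\times T$ whenever $C\alpha^{1+1/N}\le\epsilon\le\tau_0\alpha$.

**Proof.** The factor $1+\|\lambda\|$ is bounded on $T$, and $\operatorname{dist}(\tau,E)=\tau$ for small $\tau$. Under the stated conditions, (11) cannot hold. □

The next result locates the ratios that can fail on $X\times T$. It does not need analyticity.

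**Proposition 3.1.** Suppose that there are spurious points in $X\times T$ for a sequence of parameters with $\alpha\to0$ and $\tau\to\bar\tau>0$. Then, there is a K–T point $(\bar x,\bar\nu)$ with $\bar x\in X$ such that $\bar\tau$ is an eigenvalue of

$$4\nabla g(\bar x)^T\nabla g(\bar x)-16\operatorname{diag}[g_1(\bar x),\dots,g_m(\bar x)]. \tag{12}$$

**Proof.** By (8), $\mu$ is bounded, so $g+d\to0$. Put $\nu=\lambda-\mu$, and pass to a subsequence along which $(x,\nu)\to(\bar x,\bar\nu)$. By (5) and (3),

$$\nabla f+\nabla g\,\nu=-2\alpha Hw,\qquad \nu_j\ge-4\alpha\lambda_j^2,\ \text{ with equality if } d_j>0. \tag{13}$$

Hence, the limit is a K–T point. With $D=\operatorname{diag}[d_1,\dots,d_m]$, equations (3), (5), and (6) give

$$\tau\mu=\big[4\nabla g^T(I+2\alpha H)^{-1}\nabla g+16D(I+4\alpha\Lambda)^{-1}\big]\mu .$$

Since $\mu\ne0$ and the matrix tends to (12), the result follows. □

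Consequently, if only finitely many points of $X$ admit K–T multipliers, then $C^2$ data also have only finitely many exceptional ratios. In general, the eigenvalues of (12) can fill an interval. Theorem 3.1 shows that, for analytic data, all but finitely many of them are harmless.

For quadratic programs, the exponent at $\tau=0$ can be taken equal to one.

**Theorem 3.2.** Let $f$ be quadratic and $g$ affine. There is $c>0$ such that every spurious point with $x\in X$ and $\tau\le c$ satisfies $\beta\ge c\tau$. In particular, for some $C>0$, the function $V$ is exact on $X\times T$ whenever

$$C\alpha^2\le\epsilon\le c\alpha .$$

**Proof.** Otherwise, there is a sequence of spurious points with $\tau\to0$ and $\beta/\tau\to0$. We omit its index and apply Lemma 3.1. Passing to a subsequence, we may assume that $x\to x^*$ and that $J=\{j:d_j=0\}$ is fixed. The matrix $H$ and the vectors $a_j=\nabla g_j$ are constant. By (6),

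$$g+d=-2\alpha(\nabla g^Tw+4\Lambda d)=O(\beta). \tag{14}$$

Thus, $d\to d^*=-g(x^*)$, and the set $A=\{j:d_j^*=0\}$ contains $J$.

We first show that

$$\sum_{j\in A}\lambda_j^2d_j=o(Q). \tag{15}$$

Let $\nu=\lambda-\mu$. By (13) and (14), the pair $(x,(\nu_j)_{j\in J})$ solves the fixed linear system

$$\nabla f(x')+\sum_{j\in J}\nu_j'a_j=0,\qquad g_j(x')=0,\quad j\in J,$$

with a residual $O(\beta)\to0$. The system is therefore consistent and has a solution $(\bar x,\bar\nu)$ with $\|\bar x-x\|=O(\beta)$. The first components of its solutions form an affine subspace, which is closed. Hence, there is also a solution $(x^*,\nu^*)$. Put $u=\bar x-x^*$ and $\eta=\bar\nu-\nu^*$. Then, $u\to0$ and

$$Hu=-\sum_{j\in J}\eta_ja_j,\qquad a_j^Tu=0\quad(j\in J),\qquad u^T\nabla f(\bar x)=0 .$$

It follows that

$$u^T\nabla f(x)=u^TH(x-\bar x)=-\sum_{j\in J}\eta_jg_j(x).$$

For $j\in J$, (14) reads $g_j(x)=-2\alpha a_j^Tw$. Hence,

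$$2\alpha u^THw=\sum_{j\in J}\eta_jg_j(x).$$

When the equation in (13) is multiplied by $u^T$, these two sums cancel, leaving

$$\sum_{j\notin J}\lambda_j^2\,a_j^Tu=0 .$$

For $j\in A\setminus J$, we have $a_j^Tu=g_j(\bar x)=-d_j+O(\beta)$. Therefore,

$$\sum_{j\in A}\lambda_j^2d_j\le O(\beta)\sum_{j\notin J}\lambda_j^2+O(\|u\|)\sum_{j\notin A}\lambda_j^2 .$$

By (3) and (7), the first sum on the right is at most $4\|\mu\|^2\le24Q/\tau$. The second is $O(Q)$, because $d_j^*>0$ for $j\notin A$. This proves (15).

We have $Q>0$ by (7). Along a further subsequence, $w/\sqrt Q\to\bar w$ and $\lambda_j/\sqrt Q\to\zeta_j$ for $j\notin A$. By (3), $\mu_j/\sqrt Q\to\zeta_j$ for these indices as well. By (15),

$$\|\bar w\|^2+4\sum_{j\notin A}\zeta_j^2d_j^*=1. \tag{16}$$

Dividing (5) by $\sqrt Q$ and passing to the limit, we find that

$$\bar w-\sum_{j\notin A}\zeta_ja_j\in\operatorname{span}\{a_j:j\in A\}.$$

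Now divide (6) by $\sqrt Q$. We have $\tau\|\mu\|/\sqrt Q\le\sqrt{6\tau}\to0$, and $|\lambda_j|d_j/\sqrt Q\le\sqrt{d_j}\to0$ for $j\in A$. Hence,

$$a_j^T\bar w=0\quad(j\in A),\qquad a_j^T\bar w=-4\zeta_jd_j^*\quad(j\notin A).$$

Together, these relations give $\|\bar w\|^2=-4\sum_{j\notin A}\zeta_j^2d_j^*$, which contradicts (16). □

## 4. Local Optimality Results

In this section, the data need only be twice continuously differentiable. The first theorem dispenses with the regularity, strict complementarity, and second-order assumptions of Theorem 4.2 of Ref. 4, and concludes local optimality. Its proof combines the proximal regularization of the Lagrangian (Ref. 12) with an argument of Ekeland's type.

**Theorem 4.1.** Let $(x^*,\lambda^*)$ be a K–T point at which $I+2\alpha H$ is positive definite. If $(x^*,\lambda^*)$ is a local minimum of $V$, then $x^*$ is a local minimum of (P).

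**Proof.** We may assume that $f(x^*)=0$. Put $y_j^*=\sqrt{-g_j(x^*)}$ and $z^*=(x^*,y^*)$. Then, $\nabla_z\mathcal L(z^*,\lambda^*)=0$. Since $\nabla^2_{zz}\mathcal L=\operatorname{diag}[H,2\Lambda]$ and $S\ge V$, there are closed balls $B$ about $z^*$ and $B'$ about $\lambda^*$ such that

$$S\ge0\quad\text{and}\quad I+2\alpha\nabla_{zz}^2\mathcal L\ \text{ is positive definite on } B\times B'.$$

For $z_0\in B$ and $\lambda\in B'$, define

$$q(\lambda)=\min_{z\in B}\big\{\mathcal L(z,\lambda)+\|z-z_0\|^2/(4\alpha)\big\}.$$

The minimizer $\hat z$ is unique, depends continuously on $(z_0,\lambda)$, and equals $z^*$ at $(z^*,\lambda^*)$. After reducing the radius $\rho$ of $B'$, it is interior to $B$ for all $\lambda\in B'$ and all $z_0$ near $z^*$. Then, $\nabla_z\mathcal L(\hat z,\lambda)=(z_0-\hat z)/(2\alpha)$ and $\nabla q(\lambda)=h(\hat z)$. By (1),

$$q(\lambda)+(1/\epsilon)\|\nabla q(\lambda)\|^2=S(\hat z,\lambda)\ge0. \tag{17}$$

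Suppose that there are feasible points $x_0\to x^*$ with $f(x_0)<0$. Complete them with nonnegative slacks to points $z_0\to z^*$ with $h(z_0)=0$. Then, $q\le f(x_0)<0$ on $B'$, and $q(\lambda^*)\to0$. By (17), the function $\psi=\sqrt{-q}$ satisfies $\|\nabla\psi\|\ge\sqrt\epsilon/2$.

For $x_0$ close enough to $x^*$, we have $\psi(\lambda^*)<\rho\sqrt\epsilon/4$. The minimum of $\psi(\lambda)+(\sqrt\epsilon/4)\|\lambda-\lambda^*\|$ over $B'$ is then attained at an interior point. At that point, $\|\nabla\psi\|\le\sqrt\epsilon/4$, which is a contradiction. □

The converse requires a condition on the multiplier. At a K–T point $(x^*,\lambda^*)$, let

$$A=\{j:g_j(x^*)=0\},\qquad \mathcal N=\{\eta:\nabla g(x^*)\eta=0,\ \eta_j=0\text{ for }j\notin A\}.$$

Consider the following condition.

(D) If $\lambda_j^*=0$, then $\eta_j=0$ for every $\eta\in\mathcal N$.

It holds under regularity alone, and also under strict complementarity alone.

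**Theorem 4.2.** Let $(x^*,\lambda^*)$ be a K–T point.

(a) If (D) fails, then $(x^*,\lambda^*)$ is not a local minimum of $V$ for any $\epsilon,\alpha>0$.

(b) Suppose that (D) holds and that $u^TH(x^*,\lambda^*)u>0$ for every $u\ne0$ with

$$\nabla g_j(x^*)^Tu\le0\quad(j\in A),\qquad \nabla g_j(x^*)^Tu=0\quad(\lambda_j^*>0). \tag{18}$$

Then, there is $c>0$ such that $(x^*,\lambda^*)$ is a local minimum of $V$ whenever $\epsilon\le c$ and $\tau\le c$.

**Proof.** (a) Take $\eta\in\mathcal N$ and an index $i$ with $\lambda_i^*=0$ and $\eta_i<0$. At $(x^*,\lambda^*+t\eta)$, formula (2) gives

$$V=f(x^*)-(1/\epsilon)\sum_{j\in A}d_j^2 ,$$

and $d_i>0$ for small $t>0$.

(b) For $\lambda$ near $\lambda^*$, write $\lambda=\bar\lambda+\xi$, with $\bar\lambda-\lambda^*\in\mathcal N$ and $\xi\perp\mathcal N$. By (D), $(x^*,\bar\lambda)$ is a K–T point. With $r=g+d$, we have

$$V=f(x)+\bar\lambda^Tr+\xi^Tr+(1/\epsilon)\|r\|^2+\alpha Q. \tag{19}$$

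We first need a uniform version of a classical growth estimate (Ref. 13). There are $\omega,C>0$ such that, for $(x,\lambda)$ near $(x^*,\lambda^*)$ and every vector $s\ge0$,

$$L(x,\bar\lambda)+\bar\lambda^Ts+C\|g(x)+s\|^2\ge f(x^*)+\omega\|x-x^*\|^2. \tag{20}$$

Otherwise, (20) fails with $C=k$ and $\omega=1/k$ at points $(x_k,\bar\lambda_k,s_k)$ such that $\bar\lambda_k\to\lambda^*$ and $0<t_k=\|x_k-x^*\|\to0$. We may assume that $(x_k-x^*)/t_k\to u$. Taylor's formula gives

$$[L(x_k,\bar\lambda_k)-f(x^*)]/t_k^2\to u^THu/2 .$$

The other two terms on the left of (20) are nonnegative. Hence, $u^THu\le0$, $g(x_k)+s_k=o(t_k)$, and $\bar\lambda_k^Ts_k=O(t_k^2)$. The last two relations imply (18), which is a contradiction.

Next, the map $\xi\mapsto(\nabla g(x^*)\xi,(\xi_j)_{j\notin A})$ is injective on $\mathcal N^\perp$, and $\nabla g(x^*)\xi=w+O(\|x-x^*\|)$. For $j\notin A$, we have $\xi_j=\lambda_j$, and $d_j\ge|g_j(x^*)|/2$ near $(x^*,\lambda^*)$. After enlarging $C$, we obtain

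$$\|\xi\|\le C\big(\sqrt Q+\|x-x^*\|\big).$$

The neighborhood may depend on the parameters, but $C$ does not. Consequently,

$$|\xi^Tr|\le\alpha Q+\omega\|x-x^*\|^2+(C^2/4)(1/\alpha+1/\omega)\|r\|^2 .$$

By (19), and by (20) with $s=d$, we have $V\ge f(x^*)$ near $(x^*,\lambda^*)$ whenever

$$1/\epsilon\ge C+(C^2/4)(1/\alpha+1/\omega).$$

This holds if $\epsilon$ and $\tau$ are small. □

## 5. Examples and Choice of the Parameters

The following examples, all with linear constraints, show the limits of the results of Section 3. They lead to a characterization of the rules that work for every analytic problem.

**Example 5.1.** Minimize $x$, subject to $-ax\le0$, where $a>0$.

Near the K–T point $(0,1/a)$, we have $d=0$ and

$$V=a^2x^2/\epsilon+xw+\alpha w^2,\qquad w=1-a\lambda .$$

For $\tau=4a^2$, this equals $(x+2\alpha w)^2/(4\alpha)$, and a segment of spurious points passes through the solution. Thus, every fixed ratio is exceptional for some regular problem.

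For $\tau>4a^2$, the solution is not a local minimum of $V$. A rule that recovers the solution for every $a$, when $\alpha$ is small, must therefore satisfy $\tau\to0$.

**Example 5.2.** Minimize $f(x)=-x^{k+1}/(k+1)$, subject to $-x\le0$ and $-x\le0$, where $k\ge1$ is an integer.

Where $\lambda_1\ne\lambda_2$, we may use the coordinates

$$p=\lambda_1+\lambda_2,\qquad \kappa=4\alpha(\lambda_1^2+\lambda_2^2).$$

Any pair with $\kappa>2\alpha p^2$ arises from the real, distinct multipliers

$$\lambda_{1,2}=p/2\pm\sqrt{\kappa/(8\alpha)-p^2/4}. \tag{21}$$

Where $d_1,d_2>0$, formula (2) becomes

$$V=f+\kappa x+\alpha(f'-p)^2-(\epsilon/4)(\phi_1^2+\phi_2^2),$$

with

$$\phi_1^2+\phi_2^2=\kappa/(4\alpha)+3p\kappa+\kappa^2/2-4\alpha p^3+4\alpha p^2\kappa-8\alpha^2p^4 .$$

Differentiating with respect to $\kappa$, $p$, and $x$ gives the stationarity conditions

$$16x=\tau\,[1+12\alpha p+4\alpha\kappa+16\alpha^2p^2], \tag{22}$$

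$$2(p-f')=\tau\,[3\kappa/4-3\alpha p^2+2\alpha p\kappa-8\alpha^2p^3], \tag{23}$$

$$\kappa=-f'-2\alpha f''(f'-p). \tag{24}$$

At $\tau=\alpha=0$, this system has the solution $(x,p,\kappa)=0$, with a triangular nonsingular Jacobian. By the implicit function theorem, it has a solution tending to zero as $(\tau,\alpha)\to0$.

By (22), $x=(\tau/16)(1+o(1))$. By (23), $p=O(x^k+\tau|\kappa|)$. Then, (24) gives $\kappa=x^k(1+o(1))$, and so $p=O(\kappa)$. Hence, (21) applies. Moreover,

$$\epsilon|\phi_j|\le\tau(\sqrt{\alpha\kappa}+\alpha\kappa)=o(\tau),$$

so $d_j=x-\epsilon\phi_j/2>0$, as required. The stationary point obtained is spurious, because $x>0$ and $\lambda\ne0$.

We conclude that, for all small $\tau$ and $\alpha$, there is a spurious point with

$$x=(\tau/16)(1+o(1)),\qquad 4\alpha\|\lambda\|^2=(\tau/16)^k(1+o(1)). \tag{25}$$

Thus, the exponent $N$ in (11) must be at least $k$ for this problem. Keeping $\tau$ small and fixed shows also that the square in (11) cannot be replaced by a lower power.

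**Example 5.3.** Minimize $-x_1\theta(x_2)$, subject to $-x_1\le0$ and $-x_1\le0$. Here, $\theta$ is a $C^\infty$ function equal to $e^{-i}$ near $1/i$, for every integer $i\ge1$. A sum of disjoint bump functions has this property.

Fix any $\epsilon,\alpha>0$. Near $x_2=1/i$, the function $V$ does not depend on $x_2$. The computation of Example 5.2 applies to $x=x_1$, with $f'=-e^{-i}$ and $f''=0$.

Equation (24) gives $\kappa=e^{-i}$. For large $i$, the implicit function theorem gives a solution $p=O(e^{-i})$ of (23), and (22) gives $x_1\to\tau/16$. Then, (21) applies, $\lambda\to0$, $\lambda\neq0$, and $d_j\to\tau/16>0$.

Therefore, spurious points accumulate at $x=(\tau/16,0)$, $\lambda=0$. If $X$ and $T$ are the unit balls, no pair of parameters with $\epsilon/\alpha<16$ makes $V$ exact on $X\times T$. Analyticity in Theorem 3.1 cannot be weakened to infinite differentiability.

We say that a rule $\epsilon=\epsilon(\alpha)>0$ is *valid* for a class of problems if, for each problem in the class and each compact set $X\times T$, the function $V$ is exact on $X\times T$ for all sufficiently small $\alpha$.

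**Theorem 5.1.** Let $\epsilon(\alpha)/\alpha\to0$ as $\alpha\to0$.

(a) The rule is valid for all real analytic problems if and only if

$$\lim_{\alpha\to0}\ \log\epsilon(\alpha)/\log\alpha=1. \tag{26}$$

Condition (26) is already necessary for problems with one variable, a polynomial objective, and two linear constraints.

(b) The rule is valid for all quadratic programs if and only if $\epsilon(\alpha)/\alpha^2\to\infty$.

**Proof.** (a) Condition (26) says that $\log\tau/\log\alpha\to0$. If it holds, then $\alpha/\tau^N\to0$ for every $N$, and Corollary 3.1(b) applies.

Suppose that it fails. Since $\log\tau/\log\alpha>0$ for small $\alpha$, there are an integer $k\ge1$ and a sequence $\alpha\to0$ along which $\tau^k\le\alpha$. By (25), Example 5.2 then has spurious points with $|x|\le1$ and $\|\lambda\|\le1$.

(b) Sufficiency follows from Theorem 3.2. If the condition fails, then $\tau/\alpha$ is bounded along a sequence $\alpha\to0$. By (25) with $k=1$, the corresponding spurious points remain in a compact set. □

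In particular, consider the rule

$$\epsilon=\alpha/\log(1/\alpha).$$

For any analytic problem, any compact set $X\times T$, and all sufficiently small $\alpha$, the stationary points of $V$ in $X\times T$ are exactly the K–T points in that set. By Theorem 4.1, the local minima of $V$ that lie in $X\times T$ yield local minima of (P). Conversely, each K–T point satisfying the assumptions of Theorem 4.2(b) is a local minimum of $V$ for small $\alpha$. How small $\alpha$ must be depends on the problem, and the proofs give no explicit bound.
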